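# The Limits of Explainable Learning with Deep Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature attribution explains a prediction by dividing it among the input features, and a Bayesian model attaches an error bar to each share. Butler, Feng and Djurić showed that the integrated gradients of a Gaussian process (GP) are again Gaussian, and they list deep GPs among the models that their theorem covers. We determine how far this extension can go when the hidden layers are themselves uncertain. For squared exponential layers of any finite width, we find the exact exponential rate in depth of the attribution variance and the sharp threshold at which it diverges. At every width, there are deep GPs that collapse to a constant function while their attribution variance grows exponentially. The attributions are also far from Gaussian. We compute their logarithmic tails, with the leading constant, and show that their total variation distance from the moment-matched Gaussian tends to one. Above a second sharp threshold, a typical draw stays bounded but has exponentially large attributions. These phenomena persist under the posterior given any fixed noisy data set.

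**Keywords:** explainable AI, feature attribution, deep Gaussian processes, integrated gradients, lower bounds

## 1 Introduction

An explanation of a machine learning model inherits the uncertainty of that model. If many functions are compatible with the data, then so are many accounts of which features drove a prediction. A practitioner who reads an attribution therefore needs to know its distribution.

Butler, Feng and Djurić (2024) solved this problem for Gaussian process (GP) regression and the integrated gradients (IG) method. Their Theorem 1 states that the attributions of a sufficiently smooth GP are GPs, so that a mean and a standard deviation describe each attribution completely. In their Section 4.3.2, they name deep GPs as a way of building nonstationary models and remark that the theorem covers nonstationary models unchanged. This is correct when the hidden layers are held fixed. In a deep GP, however, those layers are random, and a Bayesian explanation has to average over them.

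In this paper, we study what that average does to the attributions. The setting is a demanding test for a lower bound, because the model is otherwise well behaved. Its draws are smooth, and each prior prediction is exactly standard normal at every depth.

### 1.1 Related Work

IG is due to Sundararajan et al. (2017). Seitz (2022) applied it to GP models, and Chau et al. (2023) studied Shapley values under GP uncertainty.

Deep GPs were introduced by Damianou and Lawrence (2013), and they become GPs at infinite width (Pleiss and Cunningham, 2021). At finite width, Duvenaud et al. (2014) described their Jacobians as products of Gaussian matrices. Dunlop et al. (2018) gave a sufficient condition for collapse to a constant. Kozdoba and Mannor (2026) found the sharp threshold for the collapse of pairs of inputs, and a non-Gaussian limit on its other side. For neural networks, Balduzzi et al. (2017) described gradients that decorrelate with depth, and Vladimirova et al. (2019) proved that tails become heavier from layer to layer.

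These results concern values or derivatives at finitely many inputs. An attribution integrates an oscillating derivative along a segment, and its size depends on how much of the oscillation cancels. The known results bound its variance below by a quantity that never exceeds 2, and above by a multiple of the gradient variance. In the divergent regime, both bounds turn out to be wrong by exponential factors. We know of no earlier analysis of how these attributions depend on depth.

Several of our techniques are borrowed:

- Fractional linear bounds and exponential tilting come from branching processes in random environments (Agresti, 1975; Guivarc'h and Liu, 2001). Liang and Tran-Bach (2020) related branching processes to infinitely wide networks.
- Theorem 2 adapts the fractional moment and change of measure method for directed polymers (Lacoin, 2010).
- Theorem 3 uses a small-ball estimate of the kind found in van der Vaart and van Zanten (2009).
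- Theorem 4 follows the usual scheme for synchronization by noise (Flandoli et al., 2017), and uses the fact that line integrals gain half a derivative (Natterer, 1986).

### 1.2 Contributions

We prove matching upper and lower bounds on the growth rate of the attribution variance. The resulting threshold lies strictly between the known thresholds for gradients and for predictions. In the divergent regime, the growth persists along every monotone path that is not parallel to the coordinate axes almost everywhere.

We then show that Gaussianity cannot be recovered as an approximation at large depth. For every finite width and every amplitude, the standard deviation exceeds the mean absolute attribution by an exponential factor. We also obtain the exact logarithmic tail at each fixed depth.

Finally, we locate the threshold at which the attributions of an individual draw explode, and we transfer the results to the posterior.

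## 2 The Feature Attribution Problem

Let $F:\mathbb R^D\to\mathbb R$ be continuously differentiable, with $D\ge2$. Given a baseline $\tilde x$, the IG attribution of $F(x)$ to feature $i$ is

$$
attr_i(x,\tilde x\,|\,F)=(x_i-\tilde x_i)\int_0^1\partial_iF(\tilde x+t(x-\tilde x))\,dt .
$$

**Notation:** We write $R=|x-\tilde x|$, $u=(x-\tilde x)/R$ and $x_s=\tilde x+su$. We assume that $x$ and $\tilde x$ differ in feature $i$ and in at least one other feature, so that $0<|u_i|<1$. The $i$th coordinate vector is then $e_i=u_iu+\sqrt{1-u_i^2}\,v$ for a unit vector $v\perp u$. With $\beta=u_i\sqrt{1-u_i^2}\ne0$, we have

$$
attr_i(x,\tilde x\,|\,F)=u_i^2\,\big(F(x)-F(\tilde x)\big)+\beta A,\qquad A=\int_0^R\partial_vF(x_s)\,ds. \tag{1}
$$

The symbol $\nabla$ denotes gradients and Jacobians, $Z$ is a standard normal variable, and $\chi_w$ is the length of a standard normal vector in $\mathbb R^w$.

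### 2.1 Motivation: A Single GP Layer

Consider a centered GP with a squared exponential (SE) kernel of unit amplitude and length scale $1/G$. The closed form of Butler et al. (2024, Section 4.1) for the prior attribution variance can be rearranged as

$$
\beta^2\sqrt{2\pi}\,RG\,\operatorname{erf}(RG/\sqrt2)+2(u_i^4-\beta^2)\big(1-e^{-R^2G^2/2}\big).
$$

For large $G$, the variances of a prediction, an attribution and a derivative have orders $1$, $G$ and $G^2$. The hidden layers of a deep GP stretch the input by a random factor. This suggests that the three quantities respond to different moments of that factor, and hence have different thresholds.

### 2.2 Integrated Gradients of Isotropic Models

To make this precise, we need a variance formula that does not assume Gaussianity. All proofs are given in Appendix A.

**Lemma 1 (Attributions from increments).** *Let $F$ be a random $C^1$ function whose law is invariant under the isometries of $\mathbb R^D$, with $\mathbb E[F(0)^2+|\nabla F(0)|^2]<\infty$. Let $V(r)$ be the mean squared increment of $F$ over distance $r$. Then*

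$$
\mathbb E\,attr_i(x,\tilde x\,|\,F)^2=u_i^4\,V(R)+\beta^2R\int_0^R\frac{V(r)}{r^2}\,dr .
$$

The right-hand side has no cancellation, so bounds on increments give bounds on attributions in both directions.

## 3 Deep Gaussian Process Regression

Let $k(y,y')=e^{-|y-y'|^2/2}$. A deep GP with $L$ hidden layers, width $w\ge1$ and amplitude $\lambda>0$ is

$$
F_L=g\circ\Phi_L,\qquad \Phi_L=f_L\circ\cdots\circ f_1 .
$$

Here $f_1:\mathbb R^D\to\mathbb R^w$ and $f_2,f_3,\ldots:\mathbb R^w\to\mathbb R^w$ have independent $\mathcal{GP}(0,\lambda^2k)$ coordinates, and $g\sim\mathcal{GP}(0,k)$ is scalar. All layers are independent.

For other length scales, $\lambda$ is the ratio of amplitude to length scale. Feature-specific length scales in the first layer can be removed by rescaling the inputs, which leaves IG unchanged. We abbreviate

$$
a_L=attr_i(x,\tilde x\,|\,F_L).
$$

Given the hidden layers, $F_L(x)$ is standard normal and $a_L$ is a centered Gaussian.

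### 3.1 Derivatives of Deep GPs

Let $\xi_1,\xi_2,\ldots$ be independent copies of $\lambda\chi_w$, and put $G_0=1$ and $G_l=\xi_1\cdots\xi_l$. Define

$$
m(p)=\mathbb E\,\xi_1^p=(\sqrt2\lambda)^p\,\frac{\Gamma((w+p)/2)}{\Gamma(w/2)},\qquad \gamma=m'(0)=\mathbb E\log\xi_1 .
$$

The function $m$ is strictly convex, and $m(0)=1$.

At a fixed point, the value and the Jacobian of a hidden layer are independent, with independent $\mathcal N(0,\lambda^2)$ entries. Conditioning on earlier layers shows that the Jacobians met along the trajectory of a fixed input are independent Gaussian matrices (Duvenaud et al., 2014). Each one multiplies the length of a vector by a copy of $\xi_1$. In particular, $\partial_iF_L(x)$ has the law of $G_LZ$ and variance $m(2)^L$.

The equations $m(2)=1$, $m(1)=1$ and $\gamma=0$ define three amplitudes:

$$
\lambda_{\rm grad}=\frac1{\sqrt w}\;<\;\lambda_{\rm attr}=\frac{\Gamma(w/2)}{\sqrt2\,\Gamma((w+1)/2)}\;<\;\lambda_{\rm pred}=e^{-\mathbb E\log\chi_w}.
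$$

The inequalities are strict by Jensen's inequality. The first value is the threshold of Dunlop et al. (2018), and the third is that of Kozdoba and Mannor (2026).

### 3.2 Increments of Deep GPs

Put $\varphi(b)=2(1-e^{-b/2})$ and $I_L=\sum_{j=0}^LG_j^{-2}$. Define random functions by

$$
U_0=\varphi,\qquad U_L(b)=U_{L-1}\big(G_L^2\,\varphi(b/G_L^2)\big).
$$

The next lemma starts from the distance recursion used by Kozdoba and Mannor (2026).

**Lemma 2 (Increments of a deep GP).** *Given the hidden layers, an increment of $F_L$ over distance $r$ is a centered Gaussian. Its conditional variance has the law of $U_L(r^2G_L^2)$. Moreover, $U_L(b)$ is nonincreasing in $L$, and*

$$
\frac{b}{1+bI_L/2}\le U_L(b)\le\min(2,b).
$$

The mean squared increment $V_L$ of $F_L$ therefore satisfies

$$
V_L(r)\le\mathbb E\min(2,r^2G_L^2)\le2r^pm(p)^L,\qquad 0\le p\le2. \tag{2}
$$

When $\lambda<\lambda_{\rm pred}$, we have $m(p)<1$ for small $p>0$, so $V_L(r)$ decays exponentially.

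## 4 Attributions in Deep GP Models

Our first theorem describes the error bar of an attribution. The width and amplitude are fixed throughout.

**Theorem 1 (Growth of the attribution variance).** *For every $w$ and $\lambda$,*

$$
\lim_{L\to\infty}\operatorname{Var}(a_L)^{1/L}=\rho,\qquad \rho=\min_{1\le p\le2}m(p). \tag{3}
$$

*If $m'(1)>0$, which holds whenever $\lambda\ge\lambda_{\rm attr}$, then*

$$
\operatorname{Var}(a_L)=(c_*+o(1))\,R\,u_i^2(1-u_i^2)\,\Big(\frac{\lambda}{\lambda_{\rm attr}}\Big)^{L}, \tag{4}
$$

*where $c_*\in(0,\sqrt{2\pi}]$ depends only on $w$ and $\lambda$. Thus the variance tends to zero for $\lambda<\lambda_{\rm attr}$, to a positive limit for $\lambda=\lambda_{\rm attr}$, and to infinity for $\lambda>\lambda_{\rm attr}$.*

For $\lambda_{\rm attr}<\lambda<\lambda_{\rm pred}$, the variance of an attribution grows exponentially. Yet the attributions sum to $F_L(x)-F_L(\tilde x)$, whose variance decays exponentially by (2).

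One might hope that a Gaussian with the correct variance would still describe the attribution approximately. The next theorem rules this out for all parameter values.

**Theorem 2 (Depth destroys Gaussianity).** *For every $w$ and $\lambda$,*

$$
\limsup_{L\to\infty}\frac1L\log\frac{\mathbb E|a_L|}{\sqrt{\operatorname{Var}(a_L)}}\le-\frac1{96\,w^2(1+2\lambda^2)^{w+2}}<0 .
$$

*Consequently, the total variation distance between the law of $a_L$ and $\mathcal N(0,\operatorname{Var}(a_L))$ tends to one.*

By Markov's inequality, an error bar of one standard deviation is eventually exponentially wider than the central 99% interval. Gaussianity also fails at small depth, beginning with a single hidden layer.

**Theorem 3 (Exact tails).** *Fix $L\ge1$, and let*

$$
T_0=\int_0^R\!\!\int_0^Re^{-(s-t)^2/2}\,ds\,dt,\qquad \tau=|\beta|\,\lambda^L\sqrt{T_0}.
$$

*For every width $w$, as $t\to\infty$,*

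$$
\log\mathbb P(|a_L|>t)=-(1+o(1))\,\frac{L+1}2\Big(\frac t\tau\Big)^{2/(L+1)} .
$$

For $L\geq 2$, the attribution therefore has no finite exponential moment. The lower bound comes from a first layer that nearly collapses the segment to a point while keeping a large derivative across it. The prediction and the baseline then almost agree, but the attribution is very large.

The variance and the tails can both be driven by rare draws. Our last theorem concerns typical ones.

**Theorem 4 (Attributions of a single draw).** *Let $B\subset\mathbb R^D$ be a closed ball of positive radius, and let*

$$
M_L=\sup_{x,\tilde x\in B}|attr_i(x,\tilde x\,|\,F_L)|.
$$

*For every $\lambda$, we have $\sup_L\mathbb E\sup_B|F_L|<\infty$. Furthermore:*

1. *If $\lambda<\lambda_{\rm pred}$, then $\sup_B|\nabla F_L|\to0$ and $M_L\to0$ in probability.*
2. *If $\lambda>\lambda_{\rm pred}$, then $\mathbb P(M_L\ge e^{cL})\to1$ for every $c<\gamma/2$.*

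### 4.1 Posterior Attributions

Suppose that we observe $Y_n=F_L(X_n)+\varepsilon_n$ at fixed inputs $X_1,\ldots,X_N$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. Let $\Pi$ be the exact posterior over all layers, and put

$$
c_0=\exp\Big(-\frac{|Y|^2+N}{2\sigma^2}\Big),\qquad \alpha^2=\frac{\sigma^2}{\sigma^2+N}.
$$

**Corollary 1 (Attributions of the posterior).** *For every $L$, we have $\Pi\le c_0^{-1}\mathbb P$, and*

$$
\Pi(|a_L-b|>t)\ge c_0\,\mathbb P(\alpha|a_L|>t)\qquad\text{for all }b\in\mathbb R,\ t>0 .
$$

*For fixed data, equation (3) and Theorems 2 and 4 therefore hold under $\Pi$, with the Gaussian in Theorem 2 centered at the posterior mean. Equation (4) holds up to constant factors, and $-\log\Pi(|a_L|>t)$ has exact order $t^{2/(L+1)}$.*

### 4.2 Comments on Other Attribution Methods

IG is one of many path methods. Let $P:[0,S]\to\mathbb R^D$ be a fixed path from $\tilde x$ to $x$ with monotone coordinates, parameterized by arc length. Its attribution to feature $i$ is $a_L^P=\int_0^S\dot P_i(s)\,\partial_iF_L(P(s))\,ds$.

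**Proposition 1 (Changing the path).** *If $m'(1)>0$, then*

$$
\lim_{L\to\infty}\frac{\operatorname{Var}(a_L^P)}{m(1)^L}=c_*\int_0^S\dot P_i^2\,(1-\dot P_i^2)\,ds .
$$

The limit vanishes for all features only if the path is almost everywhere parallel to a coordinate axis. This exception is real. The baseline Shapley value (Sundararajan and Najmi, 2020) is an average over staircase paths, and it is a convex combination of increments of $F_L$. Its variance is at most 2 at every depth.

## 5 Examples

The following values come from the formulas in Section 3.1.

| Width $w$ | $\lambda_{\rm grad}$ | $\lambda_{\rm attr}$ | $\lambda_{\rm pred}$ |
|---|---|---|---|
| 1 | 1.000 | 1.253 | 1.887 |
| 2 | 0.707 | 0.798 | 0.944 |
| 3 | 0.577 | 0.627 | 0.694 |
| 4 | 0.500 | 0.532 | 0.572 |

### 5.1 A Collapsing Model: Divergent Error Bars

Take $w=1$ and $\lambda=3/2$. By Theorem 4, the model flattens on every ball, and all of its attributions there tend to zero in probability. By Theorem 1, each additional layer nevertheless multiplies the attribution variance by a factor approaching $1.197$. No fixed noisy data set changes either the collapse or the exponential rate.

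### 5.2 A Stabilized Model: The Critical Amplitude

For width one, Duvenaud et al. (2014) chose $\lambda^2=\pi/2$ to keep the mean absolute derivative constant across layers. This choice is exactly $\lambda=\lambda_{\rm attr}$. The attribution variance then converges to the positive value $c_*Ru_i^2(1-u_i^2)$, while the attribution itself converges to zero in probability.

## 6 Conclusion

The Gaussian description of IG attributions extends to deep GPs conditionally on their hidden layers, and it fails once a single uncertain hidden layer is averaged out. The variance has its own phase transition in depth, the tails are exponential or heavier, and the standard deviation eventually misrepresents the distribution at every finite width.

Our analysis concerns centered SE layers without skip connections, with the data held fixed as the depth grows. We do not claim that the exponents in Theorems 2 and 4 are optimal. We have not determined the typical size of an attribution at a fixed input and baseline when $\lambda\ge\lambda_{\rm pred}$.

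## Appendix A. Proofs

Positive constants $c,C$ may change from line to line. They do not depend on $L$, except in Section A.4, where $L$ is fixed.

A centered Gaussian element of a separable Banach space has a sub-Gaussian norm and gives positive probability to every ball about the origin (Bogachev, 1998). The suprema of a layer and of its first two derivatives over a unit ball are therefore sub-Gaussian. By stationarity and a union bound over a cover, their suprema over any ball of radius $t$ have $L^p$ norm at most

$$
C_p\sqrt{\log(2+t)}. \tag{5}
$$

### A.1 Increments and Attributions

**Proof of Lemma 1.** The reflection that fixes the segment and sends $v$ to $-v$ changes the sign of $A$ and preserves $F(x)-F(\tilde x)$. The two terms in (1) are thus orthogonal, and it remains to compute $\mathbb EA^2$.

The variables $|\nabla F(x)|^2$ are identically distributed and hence uniformly integrable. It follows that $F$ is continuously differentiable in mean square. For $r=|s-t|>0$, polarization gives

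$$
\mathbb E\big[(F(x_s+\epsilon v)-F(x_s))(F(x_t+\epsilon v)-F(x_t))\big]=V\big(\sqrt{r^2+\epsilon^2}\big)-V(r).
$$

Dividing by $\epsilon^2$ and letting $\epsilon\to0$, we get $\mathbb E[\partial_vF(x_s)\,\partial_vF(x_t)]=V'(r)/(2r)$. Hence

$$
\mathbb EA^2=\int_0^R\Big(\frac Rr-1\Big)V'(r)\,dr=R\int_0^R\frac{V(r)}{r^2}\,dr .
$$

The boundary term at zero vanishes because $V(r)=O(r^2)$. ∎

**Proof of Lemma 2.** Let $r_l$ be the distance between the images of the two inputs after $l$ layers. Given the earlier layers, the difference of these images is $\mathcal N(0,\lambda^2\varphi(r_{l-1}^2)\mathbf I)$. We may therefore write $r_l^2=\xi_l^2\varphi(r_{l-1}^2)$. The conditional variance of the output increment is $\varphi(r_L^2)$. Reversing the order of $\xi_1,\ldots,\xi_L$ turns it into

$$
\varphi\big(\xi_1^2\,\varphi(\xi_2^2\cdots\varphi(\xi_L^2\,\varphi(r^2))\cdots)\big)=U_L(r^2G_L^2).
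$$

Each $U_L$ is an increasing function, and $\varphi(b)\le b$. Hence $U_L\le U_{L-1}\le\varphi\le\min(2,b)$.

The inequality $1-e^{-t}\ge t/(1+t)$ gives $1/\varphi(b)\le1/b+1/2$. By induction,

$$
\frac1{U_L(b)}\le\frac1{G_L^2\varphi(b/G_L^2)}+\frac{I_{L-1}}2\le\frac1b+\frac{I_L}2 .\qquad∎
$$

### A.2 The Attribution Variance

**Proof of Theorem 1.** The law of $F_L$ is invariant under isometries because that of $f_1$ is. Lemmas 1 and 2 give $\operatorname{Var}(a_L)=u_i^4V_L(R)+\beta^2T_L$, where

$$
T_L=R\,\mathbb E\Big[G_L\int_0^{RG_L}\frac{U_L(s^2)}{s^2}\,ds\Big]. \tag{6}
$$

Write $\mathbb P_p$ for the law under which the $\xi_l$ are independent, with their original density multiplied by $\xi^p/m(p)$. Under $\mathbb P_p$, the sequence $\log G_l$ is a random walk with drift $m'(p)/m(p)$.

*Upper bound.* The inner integral in (6) is at most $\min(RG_L,2\sqrt2)\le CG_L^{p-1}$ for each $p\in[1,2]$. Together with (2), this gives $\operatorname{Var}(a_L)\le C\rho^L$.

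*Lower bound.* By Lemma 2, the inner integral is at least

$$
\sqrt{2/I_L}\,\arctan\big(RG_L\sqrt{I_L/2}\big)\ge c\,I_L^{-1/2},
$$

where we used $G_L^2I_L\ge1$. Let $p$ minimize $m$ on $[1,2]$. Then

$$
T_L\ge c\,\rho^L\,\mathbb E_p\big[G_L^{1-p}I_L^{-1/2}\big].
$$

Put $d=m'(p)/m(p)$. If $d>0$ then $p=1$, and if $d<0$ then $p=2$. In all cases, $(p-1)d=\min(0,d)$.

Fix $\epsilon>0$. By the strong law of large numbers, $\max_{j\le L}|\log G_j-dj|\le\epsilon L$ with $\mathbb P_p$-probability tending to one. On that event,

$$
G_L^{1-p}\ge e^{-(p-1)dL-\epsilon L},\qquad I_L^{-1/2}\ge(L+1)^{-1/2}e^{\min(0,d)L-\epsilon L}.
$$

Thus $T_L\ge c\rho^L(L+1)^{-1/2}e^{-2\epsilon L}$ for large $L$, which proves (3).

*Exact asymptotics.* Note that $m(1)=\lambda/\lambda_{\rm attr}$. If $m(1)\ge1=m(0)$, strict convexity gives $m'(1)>0$.

Assume now that $m'(1)>0$. Under $\mathbb P_1$, almost surely $G_L\to\infty$ and $I_\infty<\infty$. By Lemma 2, $U_L$ decreases to a function $U_\infty$ that is positive on $(0,\infty)$. Dominated convergence, with the bound $U_L\le\varphi$, yields

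$$
\frac{T_L}{R\,m(1)^L}=\mathbb E_1\int_0^{RG_L}\frac{U_L(s^2)}{s^2}\,ds\;\longrightarrow\;c_*:=\mathbb E_1\int_0^\infty\frac{U_\infty(s^2)}{s^2}\,ds .
$$

Here $0<c_*\le\int_0^\infty\varphi(s^2)s^{-2}ds=\sqrt{2\pi}$. For each fixed $r$, bounded convergence also gives

$$
\frac{V_L(r)}{m(1)^L}\le\mathbb E_1\min(2/G_L,\;r^2G_L)\longrightarrow0. \tag{7}
$$

This proves (4). Finally, $\lambda<\lambda_{\rm attr}$ implies $\rho\le m(1)<1$. ∎

### A.3 The Distance from Gaussianity

The idea is to penalize hidden layers that have a large Jacobian at the origin. A small penalty reduces the variance to first order, while undoing it costs only a second-order amount.

**Proof of Theorem 2.** Put $\kappa=(1+2\lambda^2)^{-(w+2)/2}$ and $\theta=\kappa/(4w^2)$. For even $l$, let $W_l=\nabla f_l(0)/\lambda$, which is a standard Gaussian $w\times w$ matrix. Define

$$
H_l=e^{-\theta\|W_l\|_{\rm F}^2/2},\qquad H=\prod_{l\le L,\ l\text{ even}}H_l .
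$$

Then $\mathbb EH_l^{\pm1}=(1\pm\theta)^{-w^2/2}$. Fix $p\in(1,2]$.

*Step 1: one penalized layer.* Fix $y\in\mathbb R^w$ and a unit vector $\omega$. Differentiating $k$ gives the Gaussian regression

$$
\nabla f_l(y)\,\omega/\lambda=W_l\,q+\zeta,\qquad q=e^{-|y|^2/2}\big(\omega-(y\cdot\omega)y\big),
$$

where $\zeta\sim\mathcal N(0,(1-|q|^2)\mathbf I)$ is independent of $W_l$. Weighting by $H_l/\mathbb EH_l$ changes the variance of the entries of $W_l$ to $1/(1+\theta)$ and leaves $\zeta$ unchanged. Therefore

$$
\mathbb E\big[H_l|\nabla f_l(y)\omega|^p\big]=\frac{m(p)}{(1+\theta)^{w^2/2}}\Big(1-\frac{\theta|q|^2}{1+\theta}\Big)^{p/2}\le\frac{m(p)}{(1+\theta)^{w^2/2}}\Big(1-\frac{\theta|q|^2}3\Big). \tag{8}
$$

*Step 2: all layers.* Follow an input and a tangent vector through the model. Given the past, an odd layer produces three independent quantities: a position $y\sim\mathcal N(0,\lambda^2\mathbf I)$, a uniform tangent direction $\omega$, and a stretch factor distributed as $\xi_1$. For this pair $(y,\omega)$,

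$$
\mathbb E|q|^2\ge\mathbb E\big[e^{-|y|^2}(1-2(y\cdot\omega)^2)\big]=(1+2\lambda^2)^{-w/2}\Big(1-\frac{2\lambda^2}{1+2\lambda^2}\Big)=\kappa .
$$

Let $\Theta_L=\mathbb E[H|\nabla\Phi_L(x)u|^p]$, which depends on neither $x$ nor $u$. Applying (8) to successive pairs of layers gives

$$
\mathbb E[H^{-1}]\,\Theta_L\le m(p)^L\Big[(1-\theta^2)^{-w^2/2}\Big(1-\frac{\theta\kappa}3\Big)\Big]^{\lfloor L/2\rfloor}. \tag{9}
$$

The bracket is at most $\exp(\tfrac23w^2\theta^2-\tfrac13\theta\kappa)=\exp(-\kappa^2/(24w^2))$.

*Step 3: the attribution.* Let $|x-x'|=r$. We use $\varphi(s^2)\le2s^p$, and then Jensen's inequality along the segment, to get

$$
\mathbb E\big[H(F_L(x)-F_L(x'))^2\big]\le2\,\mathbb E\big[H|\Phi_L(x)-\Phi_L(x')|^p\big]\le2r^p\,\Theta_L .
$$

The weight $H$ is bounded and does not involve $f_1$. Lemma 1 therefore applies under the measure $H\,d\mathbb P/\mathbb EH$. Since $p>1$, it gives $\mathbb E[Ha_L^2]\le C_p\Theta_L$. By the Cauchy–Schwarz inequality and (9),

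$$
(\mathbb E|a_L|)^2\le\mathbb E[H^{-1}]\,\mathbb E[Ha_L^2]\le C_p\,m(p)^L\exp\Big(-\frac{\kappa^2\lfloor L/2\rfloor}{24w^2}\Big).
$$

Take exponential rates, then the infimum over $p\in(1,2]$, and compare with (3). This proves the stated inequality.

In particular, $a_L/\sqrt{\operatorname{Var}(a_L)}\to0$ in probability. Its total variation distance from $Z$ therefore tends to one. ∎

### A.4 The Tails

**Proof of Theorem 3.** Write $F_L=h\circ f_1$, so that $h$ is a composition of $L$ maps. Put $y(s)=f_1(x_s)$ and $J(s)=\partial_vf_1(x_s)$. Then

$$
A=\int_0^R\nabla h(y(s))\cdot J(s)\,ds .
$$

Since $v\perp x_s-x_t$, the jointly Gaussian processes $y$ and $J$ are uncorrelated. Hence $h$, $y$ and $J$ are independent. The coordinates of both processes have covariance $\lambda^2e^{-(s-t)^2/2}$. By Section 3.1, $\lambda|\nabla h|$ has the law of $G_L$ at each fixed point.

*Upper bound.* Given $h$ and $y$, the variable $A$ is a centered Gaussian with variance

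$$
Q=\lambda^2\int_0^R\!\!\int_0^Re^{-(s-t)^2/2}\,\nabla h(y(s))\cdot\nabla h(y(t))\,ds\,dt .
$$

For $p\ge2$, the Minkowski and Hölder inequalities give $\|Q\|_{p/2}\le T_0\|G_L\|_p^2$. It follows from (1) that

$$
\|a_L\|_p\le\sqrt2\,\|Z\|_p+\tau\,\|\chi_w\|_p^L\,\|Z\|_p .
$$

By Stirling's formula, both $\|Z\|_p$ and $\|\chi_w\|_p$ are asymptotic to $\sqrt{p/e}$. For any $\tau'>\tau$, we thus have $\|a_L\|_p\le\tau'(p/e)^{(L+1)/2}$ when $p$ is large. Markov's inequality with $p=(t/\tau')^{2/(L+1)}$ gives $\mathbb P(|a_L|>t)\le e^{-(L+1)p/2}$. Letting $\tau'\downarrow\tau$ proves the upper bound.

*Lower bound.* Let $z$ be large, and let $\bar J=\int_0^RJ(s)\,ds$, which is $\mathcal N(0,\lambda^2T_0\mathbf I)$. Consider three events:

- $E_1$: $\sup_{0\le s\le R}|y(s)|\le z^{-4L-2}$.
- $E_2$: $\nabla h(0)\cdot\bar J\ge\lambda^L\sqrt{T_0}\,z^{L+1}$.
- $E_3$: $\int_0^R|J|\le z^2$, and each of the $L$ maps in $h$ has first and second derivatives bounded by $z^2$ on the unit ball about the point where it is evaluated in computing $h(0)$.

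Each coordinate of $y$ has the law of $\lambda e^{-s^2/2}\sum_{n\ge0}Z_ns^n/\sqrt{n!}$, with independent standard normal $Z_n$. If $|Z_n|\le\epsilon2^n$ for every $n$, this function is at most $C\epsilon$ in absolute value on $[0,R]$. The probability of this condition is a product. It has $O(\log(1/\epsilon))$ factors with $\epsilon2^n\le1$, each at least $\epsilon/3$, and the product of the other factors is bounded away from zero. Hence $\mathbb P(E_1)\ge e^{-C\log^2z}$.

The variable $\nabla h(0)\cdot\bar J$ has the law of $\sqrt{T_0}\,G_LZ$, so

$$
\mathbb P(E_2)\ge\mathbb P(Z\ge z)^{L+1}=e^{-(1+o(1))(L+1)z^2/2}.
$$

Stationarity and sub-Gaussianity give $\mathbb P(E_3^c)\le Ce^{-cz^4}$. Since $E_1$ is independent of $E_2\cap E_3$,

$$
\mathbb P(E_1\cap E_2\cap E_3)\ge e^{-(1+o(1))(L+1)z^2/2}.
$$

On $E_3$, the successive images of the ball of radius $z^{-2L}$ about the origin stay inside the specified unit balls. The chain rule gives $|\nabla h|\le z^{2L}$ and $\|\nabla^2h\|\le Lz^{4L}$ on that ball. On $E_1\cap E_3$, we therefore have

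$$
|A-\nabla h(0)\cdot\bar J|\le L,\qquad |F_L(x)-F_L(\tilde x)|\le2z^{-2L-2}\le1 .
$$

On all three events, (1) yields $|a_L|\ge\tau z^{L+1}-L-1$. Choosing $z$ so that $\tau z^{L+1}=t+L+2$ completes the proof. ∎

### A.5 Individual Draws

**Proof of Theorem 4.** Let $o$ be the center of $B$, and let $\delta_l=\sup_{x\in B}|\Phi_l(x)-\Phi_l(o)|$. By (5),

$$
\mathbb E\delta_{l+1}\le C\,\mathbb E\sqrt{\log(2+\delta_l)}\le C'+\tfrac12\mathbb E\delta_l .
$$

Thus $\sup_l\mathbb E\delta_l<\infty$. Applying (5) to $g$ proves the bound on $\mathbb E\sup_B|F_L|$.

*Part 1.* By stationarity, the recentered layers

$$
y\mapsto f_l(\Phi_{l-1}(o)+y)-\Phi_l(o),\qquad l\ge2,
$$

are independent and identically distributed, and they fix the origin. Let $\Lambda_n(t)$ be the supremum over $|y|\le t$ of the operator norm of the Jacobian of a composition of $n$ of them. By (5) and induction, $\Lambda_n(t)$ has moments of all orders.

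Since $\gamma<0$, there is $s\in(0,1)$ with $m(s)<1$. Bounding the operator norm by the sum of the column norms gives $\mathbb E\Lambda_n(0)^s\le w\,m(s)^n$. We first choose $n$ and then, by dominated convergence, $t>0$ such that $\mathbb E\Lambda_n(t)^s<1$.

Let $E$ be the event that $\sup_B\|\nabla\Phi_L\|\to0$. Suppose that $\delta_l\le2^{-1/s}t$. Divide the later layers into blocks of length $n$, and let $\pi_j$ be the product of the copies of $\Lambda_n(t)$ belonging to the first $j$ blocks. Then $\pi_j^s$ is a nonnegative supermartingale with geometrically decaying mean. Hence $\pi_j\to0$ exponentially fast almost surely, and $\sup_j\pi_j^s\le2$ with probability at least $1/2$.

On the latter event, induction gives

$$
\delta_{l+jn}\le\pi_j\delta_l\le t,\qquad \sup_B\|\nabla\Phi_{l+jn}\|\le\pi_j\sup_B\|\nabla\Phi_l\| .
$$

The extra factors from incomplete blocks have bounded means, so they are almost surely $O(j^2)$ by the Borel–Cantelli lemma. Thus $E$ has conditional probability at least $1/2$ whenever $\delta_l\le2^{-1/s}t$.

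If $\delta_l\le K$, one further layer achieves $\delta_{l+1}\le2^{-1/s}t$ with probability at least some $c_K>0$, because Gaussian measures charge balls about the origin. Hence

$$
\mathbb P(E\mid f_1,\ldots,f_l)\ge c_K/2\qquad\text{on }\{\delta_l\le K\}.
$$

Fatou's lemma gives $\liminf_l\delta_l<\infty$ almost surely. By Lévy's zero–one law, the conditional probabilities converge to the indicator of $E$, so $\mathbb P(E)=1$.

By (5), $\sup_{\Phi_L(B)}|\nabla g|$ is bounded in probability. Therefore $\sup_B|\nabla F_L|\to0$ in probability, and $M_L\le\operatorname{diam}(B)\sup_B|\nabla F_L|$ does the same.

*Part 2.* Restrict $F_L$ to a coordinate plane through $o$ that contains direction $i$. We may then take $B$ to be a disc centered at the origin of $\mathbb R^2$. Let $\eta$ be a smooth, radially nonincreasing cutoff, supported in $B$ and equal to one on $\frac12B$. Put $\phi=\eta F_L$ and

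$$
\mathcal S=\int|\omega|\,|\hat\phi(\omega)|^2d\omega,\qquad \mathcal J=\int|\omega|\sin^2(2\arg\omega)\,|\hat\phi(\omega)|^2d\omega .
$$

First we bound $\mathcal J$ by the attributions. For a line $\ell$ with direction $u$, the quantity $u_i\int_\ell\eta\,\partial_iF_L$ is the average over $b\in(0,1)$ of the attributions along the segments $\ell\cap\{\eta>b\}$. Hence

$$
\Big|u_i\int_\ell\partial_i\phi\Big|^2\le2M_L^2+C\int_{\ell\cap B}F_L^2 .
$$

The left-hand side vanishes for lines that miss $B$. Let the normal $\nu$ of $\ell$ make angle $\vartheta$ with $e_i$, so that $|u_i|=|\sin\vartheta|$. As a function of the offset of the line, $\int_\ell\partial_i\phi$ has a Fourier transform of modulus $|b\cos\vartheta\,\hat\phi(b\nu)|$ at frequency $b$. Integrating over offsets and angles and using Plancherel's theorem, we obtain

$$
\mathcal J\le C\Big(M_L^2+\int_BF_L^2\Big). \tag{10}
$$

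The last integral has constant mean.

Next we compare $\mathcal J$ with $\mathcal S$. Rotating $\phi$ by an angle $\vartheta$ preserves its law and the value of $\mathcal S$. It turns $\mathcal J/\mathcal S$ into $\frac12(1-b\cos(4\vartheta-\vartheta_0))$, where $b\in[0,1]$ and $\vartheta_0$ depend only on $\phi$. This ratio is below $1/L$ for at most an $O(L^{-1/2})$ fraction of angles. Thus

$$
\mathbb P(\mathcal J\ge\mathcal S/L)\to1. \tag{11}
$$

Finally we bound $\mathcal S$ from below. Take $r=e^{-\gamma L}$. Since $\gamma>0$, almost surely $r^2G_L^2=e^{o(L)}$ and $I_\infty<\infty$. For any $\epsilon>0$, Lemma 2 then gives

$$
\mathbb P\big(|F_L(x+re_i)-F_L(x)|<e^{-\epsilon L}\big)\to0 ,
$$

and this probability does not depend on $x$. By Markov's inequality, with probability tending to one, the increment is at least $e^{-\epsilon L}$ in absolute value on half of the disc $\frac14B$. Plancherel's theorem and the inequality $4\sin^2(t/2)\le2|t|$ now give

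$$
c\,e^{-2\epsilon L}\le\int|\phi(x+re_i)-\phi(x)|^2dx\le Cr\,\mathcal S .
$$

Thus $\mathcal S\ge ce^{(\gamma-2\epsilon)L}$ with probability tending to one. Combining this with (10) and (11) proves Part 2. ∎

### A.6 The Posterior

**Proof of Corollary 1.** Let $\mathbf F=(F_L(X_n))_{n\le N}$ and $\mathcal L=\exp(-|Y-\mathbf F|^2/(2\sigma^2))\le1$. Given the hidden layers, each entry of $\mathbf F$ is standard normal. By Jensen's inequality, the conditional mean of $\mathcal L$ is at least $c_0$. The posterior therefore has density $\mathcal L/\mathbb E\mathcal L\le c_0^{-1}$ with respect to the prior, and its marginal on the hidden layers has density at least $c_0$.

Given the hidden layers, $a_L$ is Gaussian under both the prior and the posterior. Call its two variances $Q$ and $Q'$. With variances taken under the conditional prior, Gaussian conditioning gives

$$
Q'=\min_{\mathbf b\in\mathbb R^N}\big\{\operatorname{Var}(a_L-\mathbf b\cdot\mathbf F)+\sigma^2|\mathbf b|^2\big\}.
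$$

For every $\mathbf b$, the triangle inequality gives

$$
\sqrt Q\le\sqrt{\operatorname{Var}(a_L-\mathbf b\cdot\mathbf F)}+\sqrt N\,|\mathbf b| .
$$

By the Cauchy–Schwarz inequality, $Q\le(1+N/\sigma^2)Q'$, that is, $Q'\ge\alpha^2Q$. Among intervals of a given length, a Gaussian gives the most mass to the one centered at its mean. Averaging over the hidden layers proves the stated tail inequality.

Integrating that inequality, with $b$ equal to the posterior mean, and using $\Pi\le c_0^{-1}\mathbb P$, we obtain

$$
c_0\alpha^2\operatorname{Var}(a_L)\le\operatorname{Var}_\Pi(a_L)\le c_0^{-1}\operatorname{Var}(a_L).
$$

None of these comparisons depends on $L$, and the remaining claims follow from them. ∎

### A.7 Other Paths

**Proof of Proposition 1.** By Lemma 2, the covariance function $1-V_L(r)/2$ does not depend on $D$. Schoenberg's theorem (1938) states that a continuous radial correlation function that is positive semidefinite in every dimension is a mixture of SE kernels. Thus

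$$
V_L(r)=\int\varphi(zr^2)\,\nu_L(dz)
$$

for a probability measure $\nu_L$ on $[0,\infty)$. Its mean is finite by (2) and Fatou's lemma, so we may differentiate under the integral. This gives $\operatorname{Var}(a_L^P)=\int b_P\,d\nu_L$, where

$$
b_P(z)=z\int_0^S\!\!\int_0^S\dot P_i(s)\dot P_i(t)\,(1-z\Delta_i^2)\,e^{-z|\Delta|^2/2}\,ds\,dt,\qquad \Delta=P(t)-P(s).
$$

This is the attribution variance for a single SE kernel, and $0\le b_P(z)\le S^2z$.

Monotonicity of the path gives $|t-s|/\sqrt D\le|\Delta|\le|t-s|$. Substitute $t=s+y/\sqrt z$. The integrand is then bounded by $(1+y^2)e^{-y^2/(2D)}$. For each $y$, as $z\to\infty$, we have $\sqrt z\,\Delta\to y\dot P(s)$ for almost every $s$, and $\dot P_i(s+y/\sqrt z)\to\dot P_i(s)$ in measure. By dominated convergence,

$$
\frac{b_P(z)}{\sqrt z}\longrightarrow\sqrt{2\pi}\,\mathcal I(P),\qquad \mathcal I(P)=\int_0^S\dot P_i^2(1-\dot P_i^2)\,ds .
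$$

The straight path $P_0$ has $\mathcal I(P_0)=R\beta^2>0$. For every $\epsilon>0$, there is therefore a constant $C_\epsilon$ such that

$$
\Big|b_P(z)-\frac{\mathcal I(P)}{R\beta^2}\,b_{P_0}(z)\Big|\le\epsilon\,b_{P_0}(z)+C_\epsilon\,\varphi(z)\qquad\text{for all }z\ge0 .
$$

Integrate against $\nu_L$ and divide by $m(1)^L$. The last term becomes $C_\epsilon V_L(1)/m(1)^L$, which tends to zero by (7). Applying (4) and letting $\epsilon\to0$ finishes the proof. ∎
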